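# A short convergence proof for entropic domain decomposition with flow updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medina and Schmitzer introduced a hybrid scheme for entropic optimal transport that alternates domain decomposition with flow updates. Using compactness and a stability theorem for entropic transport, they proved weak\* convergence for continuous costs. We replace their argument by one elementary inequality: each round of the scheme removes a fixed fraction of the suboptimality. The proof needs no cluster points, no stability theory and no gluing of potentials. It also gives convergence in total variation, at an explicit linear rate, for every bounded measurable cost.

## 1 Introduction

### 1.1 Motivation

**Entropic optimal transport.** Given probability measures $\mu$ on $X$ and $\nu$ on $Y$, a cost $c$ and $\varepsilon>0$, the task is to minimize

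$$E(\pi):=\int_{X\times Y}c\,d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu) \tag{1}$$

over all couplings $\pi$ of $\mu$ and $\nu$.

**Domain decomposition.** This method goes back to Benamou [1] and was analysed for (1) by Bonafini and Schmitzer [3]. It cuts $X$ into cells and optimizes the coupling over each cell with the cell's marginals held fixed. Two staggered partitions are used in turn. Linear convergence is proved in [3]. For general partitions, that proof compares iterates several steps apart, so it does not apply directly when other updates are inserted in between.

**Flow updates.** On fine partitions, domain decomposition is slow to undo large-scale rotations. Medina and Schmitzer [11] therefore insert *flow updates*, which move mass between neighbouring cells according to a min-cost flow. Their main theorem [11, Section 3.3] says that the resulting *hybrid scheme* converges weak\* to the minimizer of (1), provided $c$ is continuous and the partitions are connected.

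Their proof has four parts:

1. Flow updates do not increase $E$.
2. The domain decomposition maps are weak\* continuous. This uses a continuity result for restrictions of measures and a stability theorem for entropic transport.
3. Cluster points of the iterates share the same objective value and are therefore optimal on every cell.
4. The cell potentials of a cluster point can be glued into global potentials.

The extension to bounded measurable costs is conjectured there for general initial couplings.

### 1.2 Contributions and outline

**One inequality in place of the limit argument.** We replace parts 2–4 by Lemma 3.3. After a domain decomposition step, the coupling has product form on each cell, relative to the Gibbs kernel. We normalize the $Y$-factors and take their *pointwise maximum*. This gives a single measure of product form that dominates the coupling, and it shows that the suboptimality is small when the $Y$-factors nearly agree. The decrement in the next step controls how far they disagree. Part 1 becomes a single application of the data processing inequality (Lemma 3.2).

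Apart from textbook facts, we use only the classical solvability of the Schrödinger system for a bounded cost. A short proof of this is included in Appendix A. No result of [3] or [11] is assumed.

**Relation to earlier work.** The closest argument is that of Bonafini and Schmitzer [3, Remark 2, Lemmas 3 and 4]. From it we take the plan of bounding the suboptimality through a measure of product form and comparing that bound with the decrement. This is an error-bound argument in the style of Luo and Tseng [10]. Identity (3) is Csiszár's [5]. The comparison (2) of entropy with Hellinger distance is standard in statistics (cf. [2]), and summation along paths is the usual way to prove Poincaré inequalities on graphs [7]. Our contribution is the choice of the maximum of the normalized factors and its estimation in Hellinger distance. With this choice two consecutive iterates suffice, for any connected pair of partitions.

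**Outline.** Section 2 collects the background. Section 3 treats the flow update, proves the contraction estimate and deduces convergence (Proposition 3.4).

## 2 Background

### 2.1 Setting and notation

- $X$ and $Y$ are compact metric spaces with Borel probability measures $\mu$ and $\nu$. The cost $c$ is bounded and Borel measurable, and $\varepsilon>0$.
- We write $\langle f,\rho\rangle=\int f\,d\rho$. The total variation norm is $\|\cdot\|$, and the norm of $L^2(\nu)$ is $\|\cdot\|_2$.
- The marginals of a measure $\pi$ on $X\times Y$ are $\mathrm P_X\pi$ and $\mathrm P_Y\pi$. The set of non-negative measures with marginals $\hat\mu,\hat\nu$ is $\Pi(\hat\mu,\hat\nu)$.
- Let $\varphi(s)=s\log s-s+1$. For finite non-negative measures, $\mathrm{KL}(\rho|\sigma):=\int\varphi(d\rho/d\sigma)\,d\sigma$ if $\rho\ll\sigma$, and $+\infty$ otherwise. It is non-negative and vanishes only for $\rho=\sigma$.
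- For probability measures we use two textbook facts [12]. Pinsker's inequality states that $\|\rho-\sigma\|^2\le2\,\mathrm{KL}(\rho|\sigma)$. The data processing inequality states that $\mathrm{KL}(Q\rho|Q\sigma)\le\mathrm{KL}(\rho|\sigma)$ for every Markov kernel $Q$.

From $1-1/t\le\log t\le t-1$ we get $(1-t)^2\le\varphi(t^2)\le(1-t^2)^2$, and the last term is at most $4(1-t)^2$ for $0\le t\le1$. Taking $t=p/q$ for bounded measurable $p,q\ge0$ gives

$$\int(p-q)^2\,d\sigma\le\mathrm{KL}(p^2\sigma|q^2\sigma),\qquad\text{and}\qquad \mathrm{KL}(p^2\sigma|q^2\sigma)\le4\int(p-q)^2\,d\sigma\quad\text{if }p\le q. \tag{2}$$

### 2.2 Entropic optimal transport

Adding a constant to $c$ changes none of the minimizers in this article, so we assume $\inf c=0$. Put

$$g:=e^{-c/\varepsilon},\qquad\kappa:=\inf g,\qquad K:=g\cdot(\mu\otimes\nu),\qquad F(\pi):=\mathrm{KL}(\pi|K).$$

Then $0<\kappa\le g\le1$, and $E$ equals $\varepsilon F$ up to an additive constant. A *scaling* is a measure of the form $u(x)v(y)\cdot K$ with bounded measurable $u,v\ge0$.

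**Proposition 2.1 (Schrödinger system).** *If $\hat\mu\le\mu$ and $\hat\nu\le\nu$ are non-negative measures of equal positive mass, then $\Pi(\hat\mu,\hat\nu)$ contains a scaling.*

This is classical; see for instance [6], or Appendix A.

**Lemma 2.2 (Change of reference measure).** *Let $R=u(x)v(y)\cdot K$ be a scaling with $\hat\mu\le\mathrm P_XR$ and $\hat\nu\le\mathrm P_YR$. Then there is $C\in\mathbb R$ such that $F(\pi)=\mathrm{KL}(\pi|R)+C$ for all $\pi\in\Pi(\hat\mu,\hat\nu)$.*

*Proof.* Since $\hat\mu\le(\sup v)\,u\cdot\mu$ and $u\log u$ is bounded, we have $\log u\in L^1(\hat\mu)$. Likewise $\log v\in L^1(\hat\nu)$. In particular, $\pi$ is concentrated on the set $\{u(x)v(y)>0\}$, where $K$ and $R$ are equivalent. If $\pi\not\ll K$, both sides are infinite. Otherwise, integrate

$$\log\frac{d\pi}{dK}=\log\frac{d\pi}{dR}+\log u+\log v$$

against $\pi$. This gives the claim with $C=\langle\log u,\hat\mu\rangle+\langle\log v,\hat\nu\rangle+\|K\|-\|R\|$. ∎

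If $R$ is the scaling from Proposition 2.1, the choice $\pi=R$ identifies the constant:

$$F(\pi)=F(R)+\mathrm{KL}(\pi|R)\qquad\text{for all }\pi\in\Pi(\hat\mu,\hat\nu). \tag{3}$$

Thus $R$ is the unique minimizer of $F$ on $\Pi(\hat\mu,\hat\nu)$. In particular, (1) has a unique minimizer $\pi^*$, and the *suboptimality* of $\pi\in\Pi(\mu,\nu)$ is

$$\Delta(\pi):=F(\pi)-F(\pi^*)=\mathrm{KL}(\pi|\pi^*).$$

### 2.3 Domain decomposition

**Definition 2.3 (Partitions).** A *basic partition* is a finite Borel partition $(X_i)_{i\in I}$ of $X$ with $m_i:=\mu(X_i)>0$ for all $i$. A *composite partition* is a partition of $I$. For $J\subset I$ put $X_J:=\bigcup_{i\in J}X_i$. The restrictions of $\mu$ to $X_i$ and $X_J$ are $\mu_i$ and $\mu_J$.

We fix two composite partitions $\mathcal J_A$ and $\mathcal J_B$. Their *partition graph* has vertex set $\mathcal J_A\sqcup\mathcal J_B$, with an edge between $J\in\mathcal J_A$ and $J'\in\mathcal J_B$ whenever $J\cap J'\ne\emptyset$.

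In [11] the basic cells are closed and may overlap in $\mu$-null sets. Making them disjoint affects none of the measures below, so that setting is included.

**Definition 2.4 (Domain decomposition step).** Let $\pi\in\Pi(\mu,\nu)$. For $J\in\mathcal J_A$, let $\pi_J$ be the restriction of $\pi$ to $X_J\times Y$ and put

$$\pi_J':=\operatorname{argmin}\big\{\langle c,\sigma\rangle+\varepsilon\,\mathrm{KL}(\sigma|\mu_J\otimes\nu)\ :\ \sigma\in\Pi(\mu_J,\mathrm P_Y\pi_J)\big\}.$$

Set $S_A\pi:=\sum_J\pi'_J$. The map $S_B$ is defined in the same way from $\mathcal J_B$.

The cell objective equals $\varepsilon F$ up to a constant. By Proposition 2.1 and (3), each $\pi_J'$ is therefore a scaling, and $F(\pi_J)=F(\pi'_J)+\mathrm{KL}(\pi_J|\pi'_J)$. Summing over the disjoint cells, we find that $\pi'=S_A\pi$, and likewise $\pi'=S_B\pi$, satisfies

$$\pi'\in\Pi(\mu,\nu),\qquad\Delta(\pi')<\infty,\qquad\Delta(\pi)=\Delta(\pi')+\mathrm{KL}(\pi|\pi'). \tag{4}$$

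## 3 Hybrid scheme

### 3.1 Flow update

Fix a symmetric set $\mathcal N\subset I\times I$ that contains the diagonal. A *flow* is a matrix $w\ge0$, vanishing outside $\mathcal N$, with

$$\sum_jw_{ij}=\sum_jw_{ji}=m_i\qquad\text{for all }i\in I. \tag{5}$$

For $(i,j)\in\mathcal N$ choose any $\gamma_{ij}\in\Pi(\mu_i/m_i,\mu_j/m_j)$, taking the identity coupling when $i=j$. A subscript $x$ denotes disintegration with respect to the first marginal.

**Definition 3.1 (Flow update with gluing edge candidates [11]).** For $\pi\in\Pi(\mu,\nu)$ and $(i,j)\in\mathcal N$, define the edge candidate $\hat\pi_{ij}$ by

$$\hat\pi_{ij}(U\times V):=\frac1{m_i}\int_{X_i}(\gamma_{ij})_x(U)\,\pi_x(V)\,d\mu(x).$$

A *flow update* of $\pi$ is a measure $\hat\pi=\sum_{i,j}w_{ij}\hat\pi_{ij}$, where $w$ minimizes $\sum_{i,j}w_{ij}\langle c,\hat\pi_{ij}-\hat\pi_{ii}\rangle$ among all flows.

**Lemma 3.2.** *Every flow update satisfies $\hat\pi\in\Pi(\mu,\nu)$ and $E(\hat\pi)\le E(\pi)$.*

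*Proof.* For $x\in X_i$ put $G_x:=\sum_j\frac{w_{ij}}{m_i}(\gamma_{ij})_x$. By (5), $G$ is a Markov kernel on $X$, and $G\mu=\sum_{i,j}w_{ij}\mu_j/m_j=\mu$. Hence the kernel $Q_{(x,y)}:=G_x\otimes\delta_y$ maps $\Pi(\mu,\nu)$ into itself and fixes $\mu\otimes\nu$. Since $\hat\pi=Q\pi$, the update is feasible, and data processing gives

$$\mathrm{KL}(\hat\pi|\mu\otimes\nu)\le\mathrm{KL}(\pi|\mu\otimes\nu).$$

Because $\sum_im_i\hat\pi_{ii}=\pi$, the quantity minimized by $w$ equals $\langle c,\hat\pi-\pi\rangle$. It vanishes for the diagonal flow $w_{ii}=m_i$, so its minimum is at most zero. ∎

### 3.2 Contraction of the suboptimality

Put

$$M:=\sum_{i\in I}\frac1{m_i},\qquad\theta:=\frac{\kappa^2}{4M}\in(0,1).$$

**Lemma 3.3.** *Suppose the partition graph is connected. If $\pi$ is an output of $S_A$ and $\pi'=S_B\pi$, then $\Delta(\pi')\le(1-\theta)\,\Delta(\pi)$.*

*Proof.* The restrictions of $\pi$ to the $A$-cells and of $\pi'$ to the $B$-cells are non-zero scalings. So on $X_i\times Y$ we can write

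$$\pi=a(x)^2\,b_i(y)^2\cdot K,\qquad\pi'=a'(x)^2\,b_i'(y)^2\cdot K,\qquad\|b_i\|_2=\|b'_i\|_2=1,$$

with bounded non-negative factors. Here $b_i$ depends only on the $A$-cell containing $i$, and $b_i'$ only on the $B$-cell containing $i$. The constraint $\mathrm P_X\pi=\mu$ reads $a(x)^2\int g(x,y)\,b_i(y)^2\,d\nu(y)=1$. Hence $1\le a^2\le1/\kappa$ holds $\mu$-almost everywhere, and the same is true for $a'$.

We compare both the decrement and the suboptimality with the function

$$D:=\sum_{i\in I}|b_i-b_i'|.$$

**Step 1: the decrement.** For numbers $s,s'\ge1$ and unit vectors $e,e'\in L^2(\nu)$,

$$\|se-s'e'\|_2^2=(s-s')^2+ss'\|e-e'\|_2^2\ge\|e-e'\|_2^2.$$

Apply (2), then $g\ge\kappa$ together with this inequality, and finally Cauchy–Schwarz:

$$\mathrm{KL}(\pi|\pi')\ \ge\ \sum_i\int_{X_i\times Y}(ab_i-a'b_i')^2\,dK\ \ge\ \kappa\sum_im_i\|b_i-b_i'\|_2^2\ \ge\ \frac\kappa M\,\|D\|_2^2. \tag{6}$$

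**Step 2: the suboptimality.** Label each vertex of the partition graph by its $Y$-factor, taken from $\pi$ for $A$-cells and from $\pi'$ for $B$-cells. Across an edge $\{J,J'\}$ the label changes by $\pm(b_l-b_l')$, for any $l\in J\cap J'$. Each index $l$ belongs to exactly one edge. Summing along a simple path therefore gives $|b_i-b_j|\le D$ for all $i,j$. Hence $b:=\max_jb_j$ satisfies

$$0\le b-b_i\le D\qquad\text{for all }i\in I.$$

The scaling $R:=a(x)^2b(y)^2\cdot K$ dominates $\pi$, so Lemma 2.2 applies on $\Pi(\mu,\nu)$. It gives $\Delta(\pi)=\mathrm{KL}(\pi|R)-\mathrm{KL}(\pi^*|R)$. Using (2), $a^2\le1/\kappa$ and $g\le1$, we obtain

$$\Delta(\pi)\ \le\ \mathrm{KL}(\pi|R)\ \le\ 4\sum_i\int_{X_i\times Y}a^2(b-b_i)^2\,dK\ \le\ \frac4\kappa\,\|D\|_2^2. \tag{7}$$

By (4), (6) and (7), $\Delta(\pi)-\Delta(\pi')=\mathrm{KL}(\pi|\pi')\ge\theta\,\Delta(\pi)$. ∎

### 3.3 Convergence

**Algorithm 1 (Hybrid scheme [11]).** Start from any $\pi^0\in\Pi(\mu,\nu)$. For $\ell=0,1,2,\dots$ set

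$$\pi^{3\ell+1}:=S_A\pi^{3\ell},\qquad\pi^{3\ell+2}:=S_B\pi^{3\ell+1},\qquad\pi^{3\ell+3}:=\text{any flow update of }\pi^{3\ell+2}.$$

**Proposition 3.4 (Convergence of the hybrid scheme).** *Let $c$ be bounded and measurable, let $\varepsilon>0$, and suppose the partition graph is connected. Then every sequence generated by Algorithm 1 satisfies, for all $k\ge1$,*

$$\tfrac12\|\pi^k-\pi^*\|^2\ \le\ \Delta(\pi^k)\ \le\ (1-\theta)^{\lfloor(k+1)/3\rfloor}\,\Delta(\pi^1)\ <\ \infty.$$

*In particular, $\pi^k$ converges to the unique minimizer of (1) in total variation, and hence weak\*.*

*Proof.* By (4) and Lemma 3.2, all iterates are feasible and $\Delta(\pi^k)$ is non-increasing. By (4), $\Delta(\pi^1)$ is finite even if $\Delta(\pi^0)$ is not. Lemma 3.3 gives $\Delta(\pi^{3\ell+2})\le(1-\theta)\Delta(\pi^{3\ell+1})$ for every $\ell\ge0$, which proves the second inequality. The first is Pinsker's inequality. ∎

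A continuous cost on the compact space $X\times Y$ is bounded. Proposition 3.4 therefore contains the convergence theorem of [11], as well as the extension to bounded measurable costs conjectured there.

**Remark 3.5 (Other schedules).** The flow update may be replaced by any operation that preserves the marginals and does not increase $E$. Also, Lemma 3.3 is symmetric in $A$ and $B$. So pure domain decomposition contracts $\Delta$ by the factor $1-\theta$ in every step after the first.

**Remark 3.6 (Size of the rate).** For $N$ basic cells of equal mass,

$$\theta=\frac{e^{-2(\sup c-\inf c)/\varepsilon}}{4N^2}.$$

The exponential factor is the one in the three-cell bound of [3, Theorem 1], which has the better constant in that special case.

## 4 Conclusion

Convergence of the hybrid scheme follows from two facts. A flow update is given by a Markov kernel that fixes $\mu\otimes\nu$, and it does not raise the transport cost. Two consecutive domain decomposition steps contract the suboptimality. As in [11], the flow updates enter only through their monotonicity, so the rate obtained here does not explain the acceleration observed in the experiments of that paper.

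## A Solvability of the Schrödinger system

For completeness we prove Proposition 2.1. The argument is the well-known contraction of the Sinkhorn map [8, 4], written in terms of the oscillation $\operatorname{osc}h=\sup h-\inf h$ (cf. [9]).

For bounded measurable $\alpha$ on $X$, put

$$T\alpha(y):=-\log\int_Xe^{\alpha(x)}g(x,y)\,d\hat\mu(x).$$

Define $T'\beta$ for bounded measurable $\beta$ on $Y$ symmetrically, using $\hat\nu$. For bounded measurable $h$, let $p_{t,y}$ and $p_t$ be the probability measures proportional to $e^{\alpha+th}g(\cdot,y)\,\hat\mu$ and $e^{\alpha+th}\hat\mu$. Differentiating in $t$ gives

$$T(\alpha+h)(y)-T\alpha(y)=-\int_0^1\langle h,p_{t,y}\rangle\,dt.$$

Since $\kappa\le g\le1$, the measure $p_{t,y}-\kappa p_t$ is non-negative with mass $1-\kappa$. As $p_t$ does not depend on $y$, it follows that

$$\operatorname{osc}\big(T(\alpha+h)-T\alpha\big)\le(1-\kappa)\operatorname{osc}h.$$

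The same holds for $T'$. So $T'T$ is a contraction on the Banach space of bounded measurable functions modulo constants, and there are $\alpha$ and $\lambda\in\mathbb R$ with $T'T\alpha=\alpha+\lambda$.

The measure $e^{\alpha(x)+T\alpha(y)}g\cdot(\hat\mu\otimes\hat\nu)$ has marginals $e^{-\lambda}\hat\mu$ and $\hat\nu$. Equality of the masses forces $\lambda=0$. This measure is a scaling, with the bounded factors $u=e^\alpha\,d\hat\mu/d\mu$ and $v=e^{T\alpha}\,d\hat\nu/d\nu$. ∎
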